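# Distributed generalized Nash equilibrium seeking with event-triggered coding-decoding: a short convergence proof under corrected step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit the convergence theorem of Yang, Xu, He and Cao for distributed generalized Nash equilibrium (GNE) seeking with event-triggered, quantized communication. The game has a strongly monotone Lipschitz pseudo-gradient and affine coupling constraints satisfying Slater's condition. The network is undirected and connected, the consensus gain exceeds an explicit bound, and the triggering thresholds and quantization scales are summable. Two-player examples show that the theorem is false with its printed step-size bounds. We correct these bounds, keep the other hypotheses and constants, and prove the entire conclusion: decisions and multipliers converge, with or without overrelaxation. The proof consists of one projection estimate and a compactness argument. It needs no maximal monotonicity, resolvents, cocoercivity or averaged operators.

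**Keywords** noncooperative games, event-triggered communication, quantization, step sizes, convergence analysis

## 1 Introduction

When self-interested agents share a limited resource, both their costs and their feasible decisions are coupled. The usual solution concept is then the generalized Nash equilibrium (GNE) [1]. In a large network, an equilibrium has to be computed from messages exchanged between neighbors.

Fixed-step algorithms for this task are mostly analyzed by operator splitting. Yi and Pavel [2] gave a forward-backward method for agents who observe their competitors' decisions. Pavel [3] extended it to agents who only estimate those decisions, using restricted forms of monotonicity and cocoercivity. Bianchi, Belgioioso and Grammatico [4] avoided cocoercivity by changing the algorithm, so that each agent solves a proximal subproblem. Recently, Li et al. [5] gave a Lyapunov analysis of another primal-dual scheme, with exact communication and no correction step.

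Exchanging estimates at every iteration is expensive, which has motivated event-triggered variants [6]. Yang et al. [7] proposed an event-triggered coding-decoding (ETCD) algorithm, whose convergence is their main result [7, Theorem 1]. Their proof factors the iteration into two operators and studies maximal monotonicity, restricted cocoercivity and the averagedness of the composition. It then sums squared residuals with errors, as in [8]. A second argument handles overrelaxation [7, Theorem 2].

The aim of this paper is a simpler proof. The theorem cannot be proved exactly as printed, because its step-size bounds admit divergent trajectories. Our contributions are as follows.

1. Under Assumptions 1–5 and the corrected step-size condition (9), one elementary argument proves both theorems of [7], with the original ranges of the other parameters.
2. The argument covers every instance in which the intermediate claims of [7] are valid. It also allows primal steps of order $1/c$ in the consensus gain $c$, whereas the direct repair of the original proof gives order $1/c^2$ (Remark 1).
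3. Two counterexamples show that both the primal and the dual bounds of [7] need correction.

The idea is to measure distances in a norm that contains the graph Laplacian. The consensus term then acts at the new iterate, where monotonicity applies directly. The only term left to estimate is the change of the pseudo-gradient over one step.

**Notation.** $\|\cdot\|$ is the Euclidean norm. $\|\cdot\|_\infty$ is the maximum norm of a vector or the largest absolute row sum of a matrix. We write $\mathrm{col}$ for stacking, $\mathbf 1$ for the all-ones vector of $\mathbb R^N$, and $\|v\|_P^2=\langle Pv,v\rangle$ for $P\succ0$. The smallest, second smallest and largest eigenvalues of a symmetric matrix are $q_1,q_2,q_{\max}$. For a nonempty closed convex set $C$, the normal cone is $N_C(p)=\{v:\langle v,p'-p\rangle\le0\ \forall p'\in C\}$ if $p\in C$, and is empty otherwise. The projection $\mathrm{proj}_C$ is 1-Lipschitz, and $p=\mathrm{proj}_C(v)$ if and only if $v-p\in N_C(p)$.

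## 2 Problem formulation

### 2.1 Game formulation

There are $N\ge2$ agents. Agent $i$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ and has private data $A_i\in\mathbb R^{m\times n_i}$ and $b_i\in\mathbb R^m$. Put $n=\sum_in_i$, $\Omega=\prod_i\Omega_i$, $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i$. With costs $J_i:\mathbb R^n\to\mathbb R$, agent $i$ solves

$$\min_{x_i}J_i(x_i,x_{-i})\quad\text{s.t.}\quad(x_i,x_{-i})\in X:=\{x\in\Omega:Ax\le b\}.\tag{1}$$

**Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex. The set $X$ is nonempty and satisfies Slater's condition. Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$.

**Assumption 2.** The pseudo-gradient $F(x)=\mathrm{col}(\nabla_{x_i}J_i(x))_i$ is $\mu$-strongly monotone and $\mu_\ell$-Lipschitz on $\mathbb R^n$, with $\mu>0$.

A variational GNE (v-GNE) is a point $x^*\in X$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in X$. As in [7], we take two textbook facts as background. First, a continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution [9, Theorem 2.3.3], so $x^*$ exists and is unique. Second, under Slater's condition there is $\nu\in\mathbb R^m$ satisfying the Karush-Kuhn-Tucker (KKT) system

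$$-F(x^*)-A^{\mathrm T}\nu\in N_\Omega(x^*),\qquad Ax^*-b\in N_{\mathbb R^m_+}(\nu).\tag{2}$$

This is the multiplier theorem [10, Theorems 28.2 and 28.3] for minimizing $\langle F(x^*),\cdot\rangle$ over $X$. The multiplier $\nu$ need not be unique.

### 2.2 Communication network

The communication graph has $M$ edges and weights $w_{ij}=w_{ji}$, positive on edges and zero elsewhere. Its Laplacian $L$ has diagonal entries $l_{ii}=\sum_jw_{ij}$. We have $L=D^{\mathrm T}D$, where the row of $D\in\mathbb R^{M\times N}$ for the edge $\{i,j\}$ has the two nonzero entries $\pm\sqrt{w_{ij}}$, in columns $i$ and $j$.

**Assumption 3.** The graph is undirected and connected.

Agent $i$ stores a multiplier $\lambda_i\in\mathbb R^m$, an auxiliary variable $z_i\in\mathbb R^m$, and an estimate $x^i\in\mathbb R^n$ of all decisions. The block $x^i_i=x_i$ is its own decision, and $x^i_{-i}$ collects the other blocks. We write $u=\mathrm{col}(x^i)_i$ and $\lambda=\mathrm{col}(\lambda_i)_i$, and set $u^*=\mathbf 1\otimes x^*$.

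## 3 Distributed ETCD-based algorithm

Subsections 3.1 and 3.2 recall Algorithms 1 and 2 of [7]. Subsection 3.3 establishes convergence.

### 3.1 ETCD scheme

The state $\varpi^i_k=\mathrm{col}(x^i_k,\lambda_{i,k})$ has a decoded copy $\xi^i_k=\mathrm{col}(\zeta^i_k,\eta_{i,k})$, with $\xi^i_0=0$. Let $Q$ round each coordinate to a nearest integer. Given thresholds $B^i_k>0$ and scales $s_k>0$, agent $i$ transmits at time $k\ge1$ when

$$\|x^i_k-\zeta^i_{k-1}\|_\infty^2+\|\lambda_{i,k}-\eta_{i,k-1}\|_\infty^2\ge(B^i_k)^2.\tag{3}$$

In that case the codeword and the new copy are

$$\chi^i_k=Q\big((\varpi^i_k-\xi^i_{k-1})/s_{k-1}\big),\qquad\xi^i_k=\xi^i_{k-1}+s_{k-1}\chi^i_k.\tag{4}$$

Otherwise $\xi^i_k=\xi^i_{k-1}$. The sender and its neighbors run the same recursion, so they hold the same copy.

**Assumption 4.** $B^i_k\le B_k$ for all $i,k$, with $\sum_kB_k<\infty$. Also, $\sum_ks_k<\infty$.

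In [7], the condition on $s_k$ is stated in Theorem 1 and is used through that theorem in the proof of Theorem 2.

Define the communication error $e_k=\mathrm{col}(e^u_k,e^\lambda_k)$ by $e^u_k=\mathrm{col}(\zeta^i_k-x^i_k)_i$ and $e^\lambda_k=\mathrm{col}(\eta_{i,k}-\lambda_{i,k})_i$.

**Lemma 1.** Under Assumption 4, $\|e_k\|_\infty\le\max\{B_k,s_{k-1}/2\}$ for $k\ge1$. Hence $\sum_k\|e_k\|<\infty$.

*Proof.* If agent $i$ transmits, (4) leaves an error of at most $s_{k-1}/2$ in each of its coordinates. Otherwise (3) fails, and each such error is below $B^i_k$. ∎

### 3.2 ETCD-based v-GNE seeking algorithm

Start from $x_{i,0}\in\Omega_i$, $\lambda_{i,0}\ge0$, $z_{i,0}=0$ and arbitrary $x^i_{-i,0}$. With a gain $c>0$ and step sizes $\tau_i,\delta,\sigma_i>0$, agent $i$ computes

$$\begin{aligned}
x_{i,k+1}&=\mathrm{proj}_{\Omega_i}\Big(x_{i,k}-\tau_i\big(\nabla_{x_i}J_i(x^i_k)+A_i^{\mathrm T}\lambda_{i,k}+c\textstyle\sum_jw_{ij}(\zeta^i_{i,k}-\zeta^j_{i,k})\big)\Big),\\
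x^i_{-i,k+1}&=x^i_{-i,k}-\tau_ic\textstyle\sum_jw_{ij}(\zeta^i_{-i,k}-\zeta^j_{-i,k}),\\
z_{i,k+1}&=z_{i,k}+\delta\textstyle\sum_jw_{ij}(\eta_{i,k}-\eta_{j,k}),\\
\lambda_{i,k+1}&=\mathrm{proj}_{\mathbb R^m_+}\Big(\lambda_{i,k}+\sigma_i\big(A_i(2x_{i,k+1}-x_{i,k})-b_i-(2z_{i,k+1}-z_{i,k})\big)\Big).
\end{aligned}\tag{5}$$

**Assumption 5.** The extended pseudo-gradient $\mathbf F(u)=\mathrm{col}(\nabla_{x_i}J_i(x^i))_i$ is $\mu_0$-Lipschitz.

Let $\mathcal Mu=\mathrm{col}(x^i_i)_i$ select the true decisions. Then $\|\mathcal M\|=1$, $\mathcal M(\mathbf 1\otimes x)=x$ and $\mathbf F(\mathbf 1\otimes x)=F(x)$. Set

$$H=\mathcal M^{\mathrm T}\mathbf F,\qquad K=\mathrm{diag}(A_i)\,\mathcal M,\qquad U=\{u:\mathcal Mu\in\Omega\},$$

and let $\mathbf L=L\otimes I_n$, $\mathbf D=D\otimes I_m$, $\mathbf b=\mathrm{col}(b_i)_i$, $\boldsymbol\tau=\mathrm{diag}(\tau_iI_n)$ and $\boldsymbol\sigma=\mathrm{diag}(\sigma_iI_m)$.

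For $\omega=\mathrm{col}(u,y,\lambda)$ with $y\in\mathbb R^{mM}$, define $T(\omega,e)=\mathrm{col}(\hat u,\hat y,\hat\lambda)$ by

$$\begin{aligned}
\hat u&=\mathrm{proj}_U\big(u-\boldsymbol\tau(H(u)+K^{\mathrm T}\lambda+c\mathbf L(u+e^u))\big),\\
\hat y&=y+\delta\mathbf D(\lambda+e^\lambda),\\
\hat\lambda&=\mathrm{proj}_{\mathbb R^{mN}_+}\big(\lambda+\boldsymbol\sigma(K(2\hat u-u)-\mathbf b-\mathbf D^{\mathrm T}(2\hat y-y))\big).
\end{aligned}\tag{6}$$

Then (5) is the iteration $\omega_{k+1}=T(\omega_k,e_k)$, with $y_0=0$ and $\mathrm{col}(z_{i,k})_i=\mathbf D^{\mathrm T}y_k$. The map $T$ is globally Lipschitz in $(\omega,e)$, being a composition of Lipschitz maps. We abbreviate $T(\omega,0)$ to $T\omega$, and "fixed point" always refers to this error-free map.

### 3.3 Convergence analysis

Assumptions 1–5 are in force throughout this subsection.

**Lemma 2.** There is a fixed point whose first block is $u^*$. Every such fixed point has $\lambda=\mathbf 1\otimes\nu$, where $(x^*,\nu)$ satisfies (2).

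*Proof.* Since $\mathbf Lu^*=0$ and the graph is connected, $\mathrm{col}(u^*,y,\lambda)$ is fixed exactly when $\lambda=\mathbf 1\otimes\nu$ for some $\nu$ and, with $z=\mathbf D^{\mathrm T}y$,

$$-F(x^*)-A^{\mathrm T}\nu\in N_\Omega(x^*),\qquad A_ix_i^*-b_i-z_i\in N_{\mathbb R^m_+}(\nu)\quad\text{for all }i.$$

The range of $\mathbf D^{\mathrm T}$ is $\{z:\sum_iz_i=0\}$, so summing the last inclusions gives (2). Conversely, given (2), take $z_i=A_ix_i^*-b_i-(Ax^*-b)/N$. ∎

We use the same constants as [7]:

$$c_0=\frac1{q_2(L)}\Big(\frac{(\mu_\ell+\mu_0)^2}{4\mu}+\mu_0\Big),\qquad
\Theta=\begin{bmatrix}\frac\mu N&-\frac{\mu_\ell+\mu_0}{2\sqrt N}\\-\frac{\mu_\ell+\mu_0}{2\sqrt N}&cq_2(L)-\mu_0\end{bmatrix},\qquad\mu_c=q_1(\Theta).\tag{7}$$

Since $\det\Theta=\mu q_2(L)(c-c_0)/N$, we have $\mu_c>0$ when $c>c_0$. Distances will be measured with the matrix

$$P=\begin{bmatrix}\boldsymbol\tau^{-1}-c\mathbf L&0&-K^{\mathrm T}\\0&\delta^{-1}I&\mathbf D\\-K&\mathbf D^{\mathrm T}&\boldsymbol\sigma^{-1}\end{bmatrix}.\tag{8}$$

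For a parameter $\vartheta>0$, our step-size condition is

$$P\succ\mathrm{diag}(\vartheta I_{nN},0,0).\tag{9}$$

**Lemma 3.** Condition (9) holds if, for all $i$,

$$\tau_i^{-1}>\|A_i^{\mathrm T}\|_\infty+\vartheta+2cl_{ii},\qquad\delta^{-1}>2\max_j\sqrt{w_{ij}},\qquad\sigma_i^{-1}>\|A_i\|_\infty+\sum_j\sqrt{w_{ij}}.\tag{10}$$

*Proof.* Under (10), each diagonal entry of the symmetric matrix $P-\mathrm{diag}(\vartheta I,0,0)$ exceeds the sum of the absolute values of the other entries in its row. ∎

For comparison, the bounds printed in [7, Lemma 4] are

$$\tau_i^{-1}>\|A_i^{\mathrm T}\|_\infty+\vartheta,\qquad\delta^{-1}>2+\vartheta,\qquad\sigma_i^{-1}>\|A_i^{\mathrm T}\|_\infty+2+\vartheta.\tag{11}$$

Thus (10) adds $2cl_{ii}$ to the first bound. In the other two it uses the actual row sums and drops $\vartheta$. Section 5 shows that (11) is insufficient.

The next estimate is due to Pavel [3, Lemma 3]. We include its short proof.

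**Lemma 4.** If $c>c_0$, then for every $u$,

$$\langle H(u)-H(u^*)+c\mathbf Lu,\;u-u^*\rangle\ge\mu_c\|u-u^*\|^2.\tag{12}$$

*Proof.* See Appendix A.

**Lemma 5.** Let $c>c_0$, $0<\beta\le\mu_c/\mu_0^2$ and $\vartheta>0$, and let (9) hold.

(i) Every fixed point has first block $u^*$.

(ii) For every fixed point $\omega^*$, every $\omega$ and every $\alpha>0$,

$$\|(1-\alpha)\omega+\alpha T\omega-\omega^*\|_P^2\le\|\omega-\omega^*\|_P^2-\alpha\Big(2-\alpha-\frac1{2\beta\vartheta}\Big)\|\omega-T\omega\|_P^2.\tag{13}$$

*Proof.* See Appendix B.

**Theorem 1.** Suppose that Assumptions 1–5 hold. Let $c>c_0$, $0<\beta\le\mu_c/\mu_0^2$ and $\vartheta>1/(2\beta)$. Let the step sizes satisfy (10), or more generally (9). Then the iterates of (3)–(5) satisfy

$$x^i_k\to x^*,\qquad\lambda_{i,k}\to\nu\qquad\text{for all }i,$$

where $x^*$ is the v-GNE of (1) and $(x^*,\nu)$ solves the KKT system (2).

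*Proof.* See Appendix C.

## 4 Distributed ETCD-based algorithm with overrelaxation

Algorithm 3 of [7] computes the update (5) and then multiplies the increment of every variable by $\alpha$. This preserves the relation $z=\mathbf D^{\mathrm T}y$, so the algorithm reads

$$\omega_{k+1}=(1-\alpha)\omega_k+\alpha T(\omega_k,e_k).\tag{14}$$

**Theorem 2.** Under the hypotheses of Theorem 1, its conclusion holds for (14) with the scheme (3)–(4) whenever $0<\alpha<2-1/(2\beta\vartheta)$.

*Proof.* Appendix C treats all such $\alpha$ at once. ∎

The upper bound on $\alpha$ is equivalent to the condition $\frac2\alpha(1-\frac1{4\beta\vartheta})>1$ of [7, Theorem 2].

**Remark 1 (strength of the result).** Put $\Psi=P+\mathrm{diag}(c\mathbf L,0,0)$ and $G=H+c\mathbf L$. The proof in [7] rests on two claims, made in its Lemma 4 and in the proof of its Lemma 6(ii):

$$\Psi\succ\vartheta I,\qquad\langle G(u)-G(u^*),u-u^*\rangle\ge\beta\|G(u)-G(u^*)\|^2\quad\text{for all }u.\tag{15}$$

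The second is derived by treating $\mu_0$ as a Lipschitz constant of $G$, which overlooks $c\mathbf L$.

(a) The direct repair uses the Lipschitz constant $\mu_0+cq$, where $q=q_{\max}(L)$. For $1\le\alpha<2$, it requires

$$\Psi\succ\vartheta'I,\qquad(2-\alpha)\vartheta'>\frac{(\mu_0+cq)^2}{2\mu_c}.$$

This is a special case of Theorems 1 and 2. Indeed, $F$ is $\sqrt N\mu_0$-Lipschitz, so $\mu_c\le\mu/N\le\mu_0$, and the last fraction is at least $\mu_0^2/(2\mu_c)+cq$. Our hypotheses therefore hold with $\beta=\mu_c/\mu_0^2$ and $\vartheta=\vartheta'-cq$. As $c\to\infty$, the direct repair forces $\tau_i=O(c^{-2})$, while (10) allows order $c^{-1}$.

(b) In any instance where (15) does hold, our proof works with (15) in place of (9). Let $g=G(u)-G(u^*)$, and add $\langle c\mathbf L(u-\hat u),\hat u-u^*\rangle$ to both sides of the first inequality in (B2), which does not use (9). This gives

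$$\langle\Psi d,\hat\omega-\omega^*\rangle\ge\langle g,\hat u-u^*\rangle\ge\beta\|g\|^2-\|g\|\|u-\hat u\|\ge-\frac{\|d\|_\Psi^2}{4\beta\vartheta}.$$

This is (B3) with $\Psi$ in place of $P$, and the rest of the proof is unchanged. So no case established by the argument of [7] is lost.

**Remark 2 (relation to earlier proofs).** The individual ingredients have precedents.

- Writing a primal-dual step with a symmetric block matrix and a skew map goes back to He and Yuan [11], Condat [12] and Vũ [13]. It was combined with diagonal dominance for games in [2, 3].
- Lemmas 1 and 2 correspond to [7, Lemma 1] and to part of [3, Theorem 1].
- A matrix of the form (8), with differently parametrized steps, is the preconditioner of the proximal algorithm in [4].
- Appendix C combines the compactness argument for paracontractions [14] with quasi-Fejér monotonicity [8].

The simplification comes from applying the metric of [4] to the explicit iteration (5) and working directly with its projections. The estimate (B2) replaces the maximality, cocoercivity and composition arguments of [7, Lemma 6]. The same estimate shows that the agents' estimates agree at every fixed point, so this needs no separate proof. Communication errors enter only through the Lipschitz continuity of (6). No residuals are summed, and overrelaxation needs no second argument.

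## 5 Counterexamples to the printed step-size bounds

This section is not used in the proofs of Theorems 1 and 2.

### 5.1 A two-player game

Take $N=2$, $n_1=n_2=m=1$, $\Omega_i=\mathbb R$, $J_i=x_i^2/2$, $A_i=0$ and $b_i=1$, with one edge of weight $w$. The only KKT solution is $(x^*,\nu)=(0,0)$. Here $\mu=\mu_\ell=\mu_0=1$ and $c_0=1/w$.

If $cw\ge2$, then $\Theta-\frac14I$ has positive diagonal and determinant at least $3/16$, so $\mu_c>1/4$. Hence, whenever $cw\ge2$, all hypotheses of [7, Theorem 1], including (11), hold with

$$\beta=\tfrac14,\qquad\vartheta=3,\qquad\tau_i=\tau<\tfrac13,\qquad\delta=\sigma_i=\tfrac16,\qquad s_k=B^i_k=B_k=2^{-k}.$$

By Lemma 1, $\|e_k\|_\infty\le1/2$ for $k\ge1$, whatever the initial state.

### 5.2 Divergence results

**Example 1 (decisions).** Let $w=1$ and $\tau c\ge1$, for instance $\tau=1/4$ and $c=4$. Put $v_k=\mathrm{col}(x^1_{1,k},x^2_{1,k})$ and $Z=\mathrm{diag}(1,0)+cL$. By (5),

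$$v_{k+1}=(I-\tau Z)v_k+r_k,\qquad\|r_k\|\le2\tau c\quad(k\ge1).$$

Testing $Z$ on $(1,-1)$ gives $q_{\max}(Z)\ge2c+\frac12$, so $\rho:=\tau q_{\max}(Z)-1>1$. The component $t_k$ of $v_k$ along a corresponding unit eigenvector satisfies $|t_{k+1}|\ge\rho|t_k|-2\tau c$.

Start from $v_0=\mathrm{col}(0,a)$. Since $\zeta^i_0=0$, we have $v_1=v_0$. The eigenvector has a nonzero second entry because $Z$ is not diagonal. For large $a$, therefore, $|t_1|>2\tau c/(\rho-1)$ and $|t_k|\to\infty$. The true decision $x_{1,k}$ is itself unbounded, since otherwise the first row of the recursion would bound $x^2_{1,k}$ too.

Taking $\tau=1/c$ with $c$ large also shows that the coefficient 2 of $cl_{ii}$ in (10) cannot be replaced by any constant below 1.

**Example 2 (multipliers).** Let $w=144$, $c=2/w$ and $\tau=1/8$. The first bound in (10) now holds, and $\sigma_i\delta w=4$. Let $\{i,j\}=\{1,2\}$, and note that $z_{j,k}=-z_{i,k}$. Suppose that at some time $k\ge1$,

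$$\lambda_{i,k}=a\ge2,\qquad\lambda_{j,k}=0,\qquad|t|\le a,\quad\text{where }t=z_{i,k}/6.$$

With $h=\eta_{i,k}-\eta_{j,k}\ge a-1$, the update (5) gives

$$\lambda_{i,k+1}=0,\qquad\lambda_{j,k+1}=t+8h-\tfrac16\ge2a,\qquad0\le z_{i,k+1}/6=t+4h\le\lambda_{j,k+1}.$$

The same situation thus recurs with the agents exchanged and $a$ at least doubled. It holds at $k=1$ when $\lambda_0=\mathrm{col}(3,0)$, so the multipliers are unbounded.

## 6 Conclusion

Under Assumptions 1–5 and the corrected step-size condition (9), the ETCD algorithms of [7] converge to a KKT pair for the original ranges of $c$, $\beta$, $\vartheta$ and $\alpha$. One projection estimate both locates the fixed points and shows that an error-free step approaches them, and compactness does the rest. The printed step-size bounds do not guarantee convergence. The term $2cl_{ii}$ added to the primal bound is necessary up to a factor of two.

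## Appendix A Proof of Lemma 4

Write $u=\mathbf 1\otimes\bar x+v$, where $\bar x=\frac1N\sum_ix^i$, and put $r=\|\bar x-x^*\|$. Then $v$ is orthogonal to $\ker\mathbf L$, and $\mathbf F(u)=F(\bar x)+p$ with $\|p\|\le\mu_0\|v\|$. The left side of (12) equals

$$\langle F(\bar x)-F(x^*)+p,\;\bar x-x^*+\mathcal Mv\rangle+c\langle\mathbf Lv,v\rangle,$$

which is at least

$$\mu r^2-(\mu_\ell+\mu_0)r\|v\|+(cq_2(L)-\mu_0)\|v\|^2.$$

This is the quadratic form of $\Theta$ at $(\sqrt Nr,\|v\|)$. It is therefore at least $\mu_c(Nr^2+\|v\|^2)=\mu_c\|u-u^*\|^2$. ∎

## Appendix B Proof of Lemma 5

Let $\hat\omega=T\omega$, $d=\omega-\hat\omega$ and $C=U\times\mathbb R^{mM}\times\mathbb R^{mN}_+$. The sets $U$ and $\mathbb R^{mN}_+$ are products over the agents, so their normal cones are invariant under $\boldsymbol\tau^{-1}$ and $\boldsymbol\sigma^{-1}$, respectively. Hence (6) with $e=0$ says that $N_C(\hat\omega)$ contains the vector

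$$\begin{bmatrix}\boldsymbol\tau^{-1}(u-\hat u)-H(u)-K^{\mathrm T}\lambda-c\mathbf Lu\\\delta^{-1}(y-\hat y)+\mathbf D\lambda\\\boldsymbol\sigma^{-1}(\lambda-\hat\lambda)+K(2\hat u-u)-\mathbf b-\mathbf D^{\mathrm T}(2\hat y-y)\end{bmatrix}
=Pd-S\hat\omega-\begin{bmatrix}H(u)+c\mathbf L\hat u\\0\\\mathbf b\end{bmatrix},\tag{B1}$$

where $S$ is the skew-symmetric map $S\omega=\mathrm{col}(K^{\mathrm T}\lambda,\,-\mathbf D\lambda,\,\mathbf D^{\mathrm T}y-Ku)$.

Let $\omega^*$ be any fixed point with first block $u^*$; one exists by Lemma 2. Applying (B1) at $\omega^*$ gives $-S\omega^*-\mathrm{col}(H(u^*),0,\mathbf b)\in N_C(\omega^*)$. By the definition of the normal cone, (B1) minus this vector has nonnegative inner product with $\hat\omega-\omega^*$. The skew term vanishes, leaving

$$\begin{aligned}
\langle Pd,\hat\omega-\omega^*\rangle&\ge\langle H(u)-H(u^*)+c\mathbf L\hat u,\;\hat u-u^*\rangle\\
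&\ge\mu_c\|\hat u-u^*\|^2-\mu_0\|u-\hat u\|\,\|\hat u-u^*\|.
\end{aligned}\tag{B2}$$

The second step uses Lemma 4 at $\hat u$ and the bound $\|H(u)-H(\hat u)\|\le\mu_0\|u-\hat u\|$.

(i) If $\omega$ is fixed, then $d=0$ and $\hat u=u$, so (B2) forces $u=u^*$. Consequently (B2) holds for every fixed point $\omega^*$.

(ii) Completing the square in (B2), and using $\vartheta\|u-\hat u\|^2\le\|d\|_P^2$ from (9), gives

$$\langle Pd,\hat\omega-\omega^*\rangle\ge-\frac{\mu_0^2}{4\mu_c}\|u-\hat u\|^2\ge-\frac{\|d\|_P^2}{4\beta\vartheta}.\tag{B3}$$

Substituting (B3) into the identity

$$\|\omega-\alpha d-\omega^*\|_P^2=\|\omega-\omega^*\|_P^2-\alpha(2-\alpha)\|d\|_P^2-2\alpha\langle Pd,\hat\omega-\omega^*\rangle$$

proves (13). ∎

## Appendix C Proof of Theorems 1 and 2

Consider (14) with $0<\alpha<2-1/(2\beta\vartheta)$. Theorem 1 is the case $\alpha=1$, which is allowed because $2\beta\vartheta>1$. Put $R\omega=(1-\alpha)\omega+\alpha T\omega$. By Lemma 1 and the Lipschitz continuity of $T$, the numbers

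$$\varepsilon_k:=\|\omega_{k+1}-R\omega_k\|_P=\alpha\|T(\omega_k,e_k)-T(\omega_k,0)\|_P$$

are summable.

For every fixed point $\omega^*$, (13) gives $\|\omega_{k+1}-\omega^*\|_P\le\|\omega_k-\omega^*\|_P+\varepsilon_k$. Thus $\|\omega_k-\omega^*\|_P+\sum_{j\ge k}\varepsilon_j$ is nonincreasing, and $\|\omega_k-\omega^*\|_P$ has a finite limit $\ell(\omega^*)$.

By Lemma 2 a fixed point $\omega^*$ exists, so $(\omega_k)$ is bounded. Take a convergent subsequence $\omega_{k_j}\to\bar\omega$. Since $R$ is continuous and $\varepsilon_k\to0$, we also have $\omega_{k_j+1}\to R\bar\omega$. Therefore

$$\|R\bar\omega-\omega^*\|_P=\ell(\omega^*)=\|\bar\omega-\omega^*\|_P,$$

and (13) forces $T\bar\omega=\bar\omega$. The limit $\ell(\bar\omega)$ then exists, and the subsequence shows that it is zero. Hence $\omega_k\to\bar\omega$.

By Lemma 5(i) and Lemma 2, $\bar\omega=\mathrm{col}(\mathbf 1\otimes x^*,\bar y,\mathbf 1\otimes\nu)$, where $(x^*,\nu)$ satisfies (2). ∎
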